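\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\perm}{\mathrm{perm}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Lower bounds for subpermanents and the limits of Gaussian additive estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mukerji and Yang estimate the permanent of a real $M\times M$ matrix $A$ by sampling a Gaussian field. Optimized over the diagonal of the covariance, their additive error is $\epsilon(\sqrt3\,\Delta(A))^M$, where $\Delta(A)$ is the infimum of $\|LAR\|$ over positive diagonal $L,R$ of determinant one. We prove a matching lower bound for subpermanents, with no positivity assumption. There is an absolute constant $c>0$ such that, for $1\le k\le\lceil cM\rceil$, every real or complex $A$ has a $k\times k$ submatrix $A'$ with
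\[
|\perm(A')|\ \ge\ \Big(c\,\frac kM\,\Delta(A)\Big)^k .
\]
The factor $k/M$ is sharp, and the statement can fail for $k>M/2$. Hence an upper bound for the permanent whose $M$th root is monotone under taking submatrices cannot improve on $\Delta(A)^M$ by more than a factor $e^{O(M)}$, on any matrix. For real matrices we also show that, after optimal rescaling, the cut-norm is determined up to a constant by the subpermanents, and that one sample of the Gaussian estimator has variance at least $(3^M-1)\perm(A)^2$.
\end{abstract}

\section{Introduction}

For an $M\times M$ matrix $A=(A_{ij})$, the permanent is the sum
\begin{equation}
\perm(A)=\sum_{\sigma}\prod_{i=1}^M A_{i\sigma(i)}
\end{equation}
over the permutations of $\{1,\ldots,M\}$. Its exact computation is $\#P$-hard \cite{V}, which has led to a large body of work on approximations and on tractable upper and lower bounds.

Two classes of matrices are well understood. For non-negative matrices there is a randomized approximation scheme \cite{JSV}. Moreover, the van der Waerden inequality of Egorychev and Falikman \cite{E,F} shows that scaling the rows and columns determines the permanent within a factor $e^M$ \cite{LSW}. For positive semidefinite matrices, Anari, Gurvits, Oveis Gharan and Saberi \cite{AGOS} showed that the least determinant of a diagonal matrix dominating $A$ is within a factor $4.85^M$ of $\perm(A)$. Refinements appear in \cite{YP,AE}. In both classes the permanent is a sum or an integral of non-negative terms.

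For matrices with arbitrary signs one turns to additive estimates. Gurvits \cite{G} achieved the error $\epsilon\|A\|^M$, where $\|A\|$ is the operator norm. Mukerji and Yang replaced this norm by the diagonal of a covariance matrix. We write $\langle\cdot\rangle$ for expectation and set
\[
B=\begin{bmatrix}0&A\\A^*&0\end{bmatrix}.
\]

\begin{theorem}[Mukerji and Yang \cite{MY}]\label{MY}
Let $A$ be real and let $D$ be diagonal with $B+D\succeq0$. Let $X_1,\ldots,X_{2M}$ be the centered Gaussian field with covariance $B+D$, and let $Z=\prod_jX_j$. Then $\langle Z\rangle=\perm(A)$ and $\langle Z^2\rangle\le3^M\det(D)$.
\end{theorem}

They pose the problem of minimizing $\det(D)$, which is their program $(P_1)$. For real or complex $A$ we denote its normalized value by
\begin{equation}
\Delta(A)=\inf\{\det(D)^{1/(2M)}: D\text{ diagonal},\ B+D\succeq0\}.
\end{equation}
With $O(1/\epsilon^2)$ samples, the best error that Theorem \ref{MY} offers is $\epsilon(\sqrt3\,\Delta(A))^M$. Using Grothendieck's inequality, they show in \cite[Section 4.4]{MY} that for real $A$
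\begin{equation}\label{groth}
\Delta(A)\le K_G\|A\|_{\infty\to1}/M,\qquad K_G<1.783,
\end{equation}
which connects their estimate with the cut-norm.

We ask how much room is left below $\Delta(A)$. Call $\tilde A=LAR$ a \textit{rescaling} of $A$ if $L$ and $R$ are positive diagonal matrices of determinant one. Rescaling preserves the permanent, and $\Delta(A)$ is the infimum of $\|\tilde A\|$ over all rescalings (Proposition \ref{scaling}). In particular $|\perm(A)|\le\Delta(A)^M$. For non-negative and positive semidefinite matrices, the results quoted above reverse this inequality up to a factor $e^{O(M)}$. For other matrices cancellation can make the permanent vanish, and one might hope that a better norm would detect much of it.

Our main result says that this cancellation cannot occur in all submatrices of proportional size at once. Let $A_{S,T}$ be the submatrix with rows $S$ and columns $T$, and put
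\[
\pi_k(A)=\max_{|S|=|T|=k}|\perm(A_{S,T})|^{1/k}.
\]

\begin{theorem}\label{main}
There is an absolute constant $c\in(0,1)$ such that for every complex $M\times M$ matrix $A$ and every integer $1\le k\le\lceil cM\rceil$,
\begin{equation}
\pi_k(A)\ \ge\ c\,\frac kM\,\Delta(A).
\end{equation}
\end{theorem}

This is an inequality of van der Waerden type for arbitrary matrices. Unlike the results for the two positive classes, it cannot hold at $k=M$: in Section \ref{examples} we give matrices with $\Delta(A)>0$ whose subpermanents of order greater than $M/2$ all vanish. The all-ones matrix shows that the factor $k/M$ is needed. As a consequence, $\Delta$ is optimal on each individual matrix within a broad class of bounds.

\begin{theorem}\label{optimal}
Let $a\ge0$, and let $\Phi$ be a non-negative function on the real square matrices, or on the complex ones. Suppose that for every $M\times M$ matrix $A$ and every $k\times k$ submatrix $A'$ of it,
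\begin{equation}\label{phi}
|\perm(A)|\le\Phi(A)^M\qquad\text{and}\qquad\Phi(A')\le(M/k)^a\,\Phi(A).
\end{equation}
Then $\Phi(\tilde A)\ge c^{\,a+2}\Delta(A)$ for every $A$ and every rescaling $\tilde A$ of $A$.
\end{theorem}

The first condition in \eqref{phi} holds whenever $\Phi(A)^M$ bounds the modulus or the root mean square of an unbiased estimator, as in \cite{G,MY}. The second holds with $a=0$ for the $\ell_p\to\ell_p$ norms and with $a=1$ for $\|A\|_{\infty\to1}/M$. The function $\Phi$ need not be convex, symmetric or computable. Thus no guarantee of this kind, even combined with rescaling, improves on that of Theorem \ref{MY} by more than a factor $e^{O(M)}$ on any input.

We also obtain a converse to the cut-norm bound. Recall that the cut-norm is $\|A\|_C=\max_{S,T}|\sum_{i\in S,\,j\in T}A_{ij}|$.

\begin{theorem}\label{cut}
Let $A$ be real and $k=\lceil cM\rceil$. With infima taken over all rescalings,
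\begin{equation}
c^2\Delta(A)\ \le\ \inf\pi_k(\tilde A)\ \le\ \frac4c\,\inf\frac{\|\tilde A\|_C}{M}\ \le\ \frac4c\,\Delta(A).
\end{equation}
\end{theorem}

The constant $c$ that our proof yields is extremely small. Proposition \ref{explicit} gives moderate constants for real matrices that are already optimally scaled. Proposition \ref{variance} is an elementary complement, which shows that the factor $3^M$ in Theorem \ref{MY} cannot be removed by choosing $D$ differently.

The closest earlier results are the lower bounds for the two positive classes. For general matrices, Yu \cite{Y} proved that there is a nonzero subpermanent of order at least half the rank, a statement that does not address its magnitude. Berkowitz and Devlin \cite{BD} proved upper bounds on $|\perm(A)|/\|A\|^M$ in terms of the largest entries in the rows. We know of no earlier lower bound of the order of $\Delta(A)$ for matrices with arbitrary signs. In form, Theorem \ref{main} resembles the restricted invertibility theorem of Bourgain and Tzafriri \cite{BT}, but it also applies to matrices of small rank.

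The proof derives the lower bound from an upper bound. We show that the rook polynomial of a contraction, whose coefficients are built from subpermanents, has modulus at most one on a torus through the origin. Its derivative at the origin is large, so Bernstein's inequality forces a substantial coefficient of high degree. This use of a derivative inequality follows the polynomial method of Nisan and Szegedy \cite{NS}.

Section 2 collects notation and standard facts. Section 3 proves Theorem \ref{main}. Section 4 contains the examples and the remaining proofs, and Section 5 lists some open questions.

\section{Background}

For a vector $x$ and a set $T$ we write $x_T=\prod_{j\in T}x_j$ and $x(T)=\sum_{j\in T}x_j$. The empty matrix has permanent one. For $T_0\subset T$ and $|S|=|T|$, the Laplace expansion reads
\begin{equation}\label{laplace}
\perm(A_{S,T})=\sum_{S_0\subset S,\ |S_0|=|T_0|}\perm(A_{S_0,T_0})\,\perm(A_{S\setminus S_0,\,T\setminus T_0}).
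\end{equation}
Expanding along $r$ groups of $k$ columns produces at most $r^{rk}$ terms. Therefore
\begin{equation}\label{down}
\pi_{rk}(A)\le r\,\pi_k(A)\qquad\text{for }rk\le M.
\end{equation}

Let $\|A\|_{\infty\to1}$ be the maximum of $\|Ax\|_1$ over $x\in\{-1,1\}^M$. For uniformly random signs, $\perm(A)=\langle\prod_ix_i(Ax)_i\rangle$ by \cite{G,Gl}. The arithmetic-geometric mean inequality then gives
\begin{equation}\label{upper}
|\perm(A)|\le\big(\|A\|_{\infty\to1}/M\big)^M\le\|A\|^M .
\end{equation}
For real matrices we also have $\|A\|_{\infty\to1}\le4\|A\|_C$ \cite{AN}.

\begin{proposition}\label{scaling}
$\Delta(A)$ is the infimum of $\|\tilde A\|$ over all rescalings $\tilde A$ of $A$. In particular, $\Delta$ is invariant under rescaling and under $A\mapsto A^*$.
\end{proposition}

\begin{proof}
Adding a small multiple of the identity shows that we may restrict to positive definite $D=D_1\oplus D_2$. For such $D$, the condition $B+D\succeq0$ is equivalent to $\|D_1^{-1/2}AD_2^{-1/2}\|\le1$. Normalizing $D_1^{-1/2}$ and $D_2^{-1/2}$ to have determinant one gives a rescaling of norm at most $\det(D)^{1/(2M)}$. Conversely, if a rescaling satisfies $\|LAR\|<\alpha$, then $D=\alpha(L^{-2}\oplus R^{-2})$ is feasible and $\det(D)^{1/(2M)}=\alpha$.
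\end{proof}

Besides the minimax theorem, we use three classical results.
\begin{enumerate}
\item \textit{Hoeffding's lemma} \cite{H}. If a real random variable $Y$ takes values in an interval of length $\ell$, then $\langle e^Y\rangle\le\exp(\langle Y\rangle+\ell^2/8)$.
\item \textit{Bernstein's inequality} \cite[Chapter 11]{Bo}. If $f(s)=\sum_ra_re^{i\omega_rs}$ is a finite sum with real frequencies $|\omega_r|\le\Omega$, then $|f'(0)|\le\Omega\sup_{s\in\mathbb R}|f(s)|$.
\item \textit{Danskin's theorem} \cite{D}. Let $\zeta$ range over a compact set, and let $f(t,\zeta)$ and $\partial_tf(t,\zeta)$ be real and jointly continuous. The right derivative of $\max_\zeta f(t,\zeta)$ at $t=0$ is the maximum of $\partial_tf(0,\zeta)$ over the maximizers of $f(0,\cdot)$.
\end{enumerate}

\section{The Lower Bound and its Proof}

\subsection{The rook polynomial of a contraction}

In this subsection $W$ is a complex $M\times M$ matrix with $\|W\|\le1$, and $y\in\mathbb C^M$ satisfies $|y_i|\le1$ for all $i$. Define
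\begin{equation}
\mathcal R(x)=\sum_{|S|=|T|}\bar y_S\,x_T\,\perm(W_{S,T}),\qquad b_j=\sum_i\bar y_iW_{ij}.
\end{equation}
The constant term of $\mathcal R$ is $1$ and its linear part is $\sum_jb_jx_j$. Note that $|b_j|=|(W^*y)_j|$.

\begin{lemma}\label{rook}
For every $x\in\mathbb C^M$,
\[
|\mathcal R(x)|\le\exp\Big(\sum_j\big[\re(b_jx_j)+2(1+|b_j|^2)|x_j|^2\big]\Big).
\]
\end{lemma}

\begin{proof}
We use a variant of the estimator of \cite{G,Gl}. Let $\xi_j=2e^{i\phi_j}$, where the angles $\phi_j$ are independent with density $(1+\cos\phi)/(2\pi)$. Then $\langle\xi_j\rangle=1$ and $\langle\xi_j^r\rangle=0$ for $r\ge2$. Put $u_i=\bar y_i\sum_jW_{ij}x_j\xi_j$. The expansion of $\prod_i(1+u_i)$ has one term for each map from a set of rows to the columns. Only the injective maps survive the expectation, so
\[
\mathcal R(x)=\Big\langle\prod_i(1+u_i)\Big\rangle .
\]
For complex $u$ we have $|1+u|^2=1+2\re u+|u|^2\le\exp(2\re u+|u|^2)$. Also $\sum_iu_i=\sum_jb_jx_j\xi_j$, and the assumptions on $W$ and $y$ give $\sum_i|u_i|^2\le4\|x\|_2^2$. By independence,
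\[
|\mathcal R(x)|\le e^{2\|x\|_2^2}\prod_j\big\langle\exp\re(b_jx_j\xi_j)\big\rangle .
\]
The variable $\re(b_jx_j\xi_j)$ has mean $\re(b_jx_j)$ and lies in an interval of length $4|b_jx_j|$. Hoeffding's lemma completes the proof.
\end{proof}

We now extract a large subpermanent. The column weights $q$ in the next statement will later account for the scaling of $A$.

\begin{proposition}\label{extract}
Suppose that
\begin{equation}\label{tau}
0\le\tau_j\le\frac{|b_j|^2}{4(1+|b_j|^2)}\qquad\text{for all }j.
\end{equation}
Let $m=\sum_j\tau_j$, and suppose that $4e^{-m/14}\le\eta\le1/4$. Then for every $q\in[0,\infty)^M$ there are sets $S,T$ with $|S|=|T|\ge m/2$ such that
\[
|\perm(W_{S,T})|\ge\eta\,8^{-M}\qquad\text{and}\qquad q(T)\ge\frac23\Big(\sum_j\tau_jq_j-2\eta\|q\|_1\Big).
\]
\end{proposition}

\begin{proof}
Set $a_j=\tau_j/b_j$, with $a_j=0$ if $\tau_j=0$. By \eqref{tau} we have $|a_j|\le1$ and $2(1+|b_j|^2)|a_j|^2\le\tau_j/2$. Consider the multilinear polynomial
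\[
H(z)=\mathcal R\big(a_1(z_1-1),\ldots,a_M(z_M-1)\big)=\sum_Th_Tz_T .
\]
It satisfies $H(\mathbf 1)=1$ and $\partial_jH(\mathbf 1)=\tau_j$. Since $2\re(z-1)+|z-1|^2=|z|^2-1$, Lemma \ref{rook} gives
\begin{equation}\label{Hbound}
|H(z)|\le\exp\Big(\frac12\sum_j\tau_j(|z_j|^2-1)\Big).
\end{equation}
In particular $|H|\le1$ on the torus $|z_1|=\cdots=|z_M|=1$.

Write $H=H_1+H_2+H_3$. Here $H_1$ collects the terms with $|T|<m/2$, while $H_2$ collects the remaining terms with $|h_T|<\eta2^{-M}$. Clearly $|H_2|\le\eta$ on the torus. To bound $H_1$, fix $z$ on the torus. By \eqref{Hbound}, the polynomial $t\mapsto H(tz)$ has modulus at most $e^{-m/4}$ on the circle $|t|=2^{-1/2}$. Cauchy's estimate for its coefficients gives
\begin{equation}\label{low}
|H_1(z)|\le\sum_{0\le l<m/2}2^{l/2}e^{-m/4}\le4(2/e)^{m/4}\le4e^{-m/14}.
\end{equation}
So $|H_1|\le\eta$ and $|H_3|\le1+2\eta\le3/2$ on the torus. Also $|H_3(\mathbf 1)|\ge1/2$, so $H_3$ has at least one term. Among its terms, let $T_*$ maximize $q(T)$.

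Now restrict to the curve $z_j=e^{isq_j}$, on which the monomial $z_T$ has frequency $q(T)$. The derivative of $H$ along this curve at $s=0$ is $i\sum_j\tau_jq_j$. Bernstein's inequality, applied separately to $H_1$, $H_2$ and $H_3$, yields
\[
\sum_j\tau_jq_j\le2\eta\|q\|_1+\frac32\,q(T_*).
\]
Finally,
\[
h_{T_*}=\sum_{T\supset T_*}\ \sum_{|S|=|T|}(-1)^{|T\setminus T_*|}\,a_T\,\bar y_S\,\perm(W_{S,T}).
\]
This sum has at most $4^M$ terms and modulus at least $\eta2^{-M}$. Hence $|\perm(W_{S,T})|\ge\eta8^{-M}$ for some $S$ and some $T\supset T_*$. Such a $T$ has $|T|\ge m/2$ and $q(T)\ge q(T_*)$.
\end{proof}

\subsection{Balancing an arbitrary matrix}

To apply Proposition \ref{extract} we write $A$ as a contraction with weights on its rows and columns. The proposition gives no control over the row set $S$, so we need all weights to be at least one. We therefore use a constrained version of the scaling problem. For real vectors $p,q$, let $P,Q$ be the corresponding diagonal matrices. Proposition \ref{scaling} implies that for $p,q\ge0$,
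\begin{equation}\label{coercive}
\Delta(A)\le\|e^{-P}Ae^{-Q}\|\exp\Big(\frac{\|p\|_1+\|q\|_1}{M}\Big).
\end{equation}

\begin{lemma}\label{balance}
Suppose that $\Delta(A)>0$ and $0<\kappa<M$. Then we can write $A=\lambda e^PWe^Q$ with $\lambda>0$, $p,q\ge0$ and $\|W\|=1$, in such a way that there are matrices $U,V\succeq0$ satisfying
\begin{enumerate}
\item $V=W^*UW$, $\ U=WVW^*$, and $\operatorname{tr}U=\operatorname{tr}V=\kappa$;
\item $U_{ii}\le1$ for all $i$, with equality if $p_i>0$;
\item $V_{jj}\le1$ for all $j$, with equality if $q_j>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the set $p,q\ge0$, consider the continuous function
\[
F(p,q)=\kappa\log\|e^{-P}Ae^{-Q}\|+\sum_ip_i+\sum_jq_j .
\]
By \eqref{coercive}, $F\ge\kappa\log\Delta(A)+(1-\kappa/M)(\|p\|_1+\|q\|_1)$, so $F$ has a minimizer $(p,q)$. Let $\lambda=\|e^{-P}Ae^{-Q}\|$ and $W=\lambda^{-1}e^{-P}Ae^{-Q}$.

The norm of $W$ is the maximum of $\re(u^*Wv)$ over unit vectors $u,v$. The maximizers are the pairs with $Wv=u$ and $W^*u=v$. Let $\mathcal K\subset\mathbb R^{2M}$ be the convex hull of the vectors $(|u_1|^2,\ldots,|u_M|^2,|v_1|^2,\ldots,|v_M|^2)$ coming from such pairs. By Danskin's theorem, the right derivative of $F$ at $(p,q)$ in a direction $d\in\mathbb R^{2M}$ equals
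\[
\max_{\zeta\in\mathcal K}\ d\cdot(\mathbf 1-\kappa\zeta).
\]
Let $\mathcal D$ be the set of $d\in[-1,1]^{2M}$ that are non-negative in the coordinates where $(p,q)$ vanishes. The derivative is non-negative for each $d\in\mathcal D$. As $\mathcal D$ and $\mathcal K$ are compact and convex, the minimax theorem gives a single $\zeta\in\mathcal K$ with $d\cdot(\mathbf 1-\kappa\zeta)\ge0$ for all $d\in\mathcal D$. This means that $\kappa\zeta\le\mathbf 1$, with equality in the coordinates where $(p,q)$ is positive.

Express $\zeta$ as a convex combination of pairs $(u^{(r)},v^{(r)})$ with coefficients $\alpha_r$. The matrices $U=\kappa\sum_r\alpha_ru^{(r)}u^{(r)*}$ and $V=\kappa\sum_r\alpha_rv^{(r)}v^{(r)*}$ have the stated properties.
\end{proof}

\subsection{Rounding a Gaussian field}

We next turn the covariance matrix $U$ into one bounded vector $y$. Truncating a Gaussian field is a standard way to prove Grothendieck's inequality; see \cite{AN} for an algorithmic version of the truncation argument. Here the truncation error has to be small with respect to arbitrary weights on the columns. We arrange this by first optimizing the covariance, with an objective of the kind used in \cite{AGOS,YP}.

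\begin{lemma}\label{round}
Let $U\succeq0$ have diagonal entries at most one, and let $V=W^*UW$. Let $w$ be a probability vector supported on $\{j:V_{jj}>0\}$. Then there is $y\in\mathbb C^M$ with all $|y_i|\le1$ such that the set
\[
G=\{j:|(W^*y)_j|^2\ge V_{jj}/3600\}
\]
satisfies $w(G)\ge3/4$.
\end{lemma}

\begin{proof}
Throughout, $j$ ranges over the support of $w$. Let $\mathcal C$ be the compact convex set of Hermitian positive semidefinite matrices with diagonal entries at most one. Choose $C\in\mathcal C$ to maximize $\prod_j(W^*CW)_{jj}^{w_j}$, and put $\sigma_j=(W^*CW)_{jj}$. The product is positive at $U$, so each $\sigma_j$ is positive. Differentiating along the segment from $C$ to $C'$ gives
\begin{equation}\label{first}
\sum_jw_j\frac{(W^*C'W)_{jj}}{\sigma_j}\le1\qquad\text{for all }C'\in\mathcal C .
\end{equation}

Let $g$ be the centered circular complex Gaussian field with $\langle gg^*\rangle=C$. Let $h_i=g_i$ if $|g_i|>3$, and $h_i=0$ otherwise. Since $|g_i|^2$ is exponentially distributed with mean at most one, $\langle|h_i|^2\rangle\le10e^{-9}$. Thus \eqref{first} applies both to $U$ and to $\langle hh^*\rangle/(10e^{-9})$.

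Draw $j$ from $w$, independently of $g$. By \eqref{first} and Markov's inequality,
\[
\Pr\big(V_{jj}>10\sigma_j\big)\le\frac1{10},\qquad
\Pr\Big(|(W^*h)_j|^2>\frac{\sigma_j}{40}\Big)\le400e^{-9}<\frac1{20}.
\]
Also $\Pr(|(W^*g)_j|^2<\sigma_j/10)\le1/10$, because $|(W^*g)_j|^2/\sigma_j$ is a standard exponential variable. With probability at least $3/4$, none of these three events occurs. In that case the vector $y=(g-h)/3$ satisfies
\[
|(W^*y)_j|^2\ge\frac19\Big(\sqrt{\frac{\sigma_j}{10}}-\sqrt{\frac{\sigma_j}{40}}\Big)^2=\frac{\sigma_j}{360}\ge\frac{V_{jj}}{3600}.
\]
We always have $|y_i|\le1$, and we have shown that $\langle w(G)\rangle\ge3/4$. Some realization of $g$ therefore gives the required vector.
\end{proof}

\subsection{Proof of the main theorem}

Fix the constants
\[
\delta=\frac1{30000},\qquad\eta=\frac\delta8,\qquad\beta=\frac{\delta^2}8 .
\]
Choose $M_0$ so that $4\exp(-\delta^2M/56)\le\eta$ and $(16/17)^M\le\eta$ for all $M\ge M_0$.

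\begin{proposition}\label{linear}
If $M\ge M_0$ and $1\le l\le\beta M$, then every complex $M\times M$ matrix $A$ satisfies $\pi_l(A)^l\ge17^{-M}\Delta(A)^l$.
\end{proposition}

\begin{proof}
We may assume that $\Delta(A)>0$. Apply Lemma \ref{balance} with $\kappa=\delta M/4$. Passing to $A^*$ exchanges $(p,U)$ with $(q,V)$ and changes neither $\pi_l$ nor $\Delta$, so we may assume that $\|p\|_1\le\|q\|_1$. Then \eqref{coercive} gives
\begin{equation}\label{target}
\Delta(A)\le\lambda\exp(2\|q\|_1/M).
\end{equation}

Apply Lemma \ref{round} with $w_j=\frac12(V_{jj}/\kappa+q_j/\|q\|_1)$, or with $w_j=V_{jj}/\kappa$ if $q=0$. This is allowed because $q_j>0$ implies $V_{jj}=1$. We obtain $y$ and $G$. Since the complement of $G$ has $w$-measure at most $1/4$,
\[
\sum_{j\in G}V_{jj}\ge\frac\kappa2\qquad\text{and}\qquad q(G)\ge\frac{\|q\|_1}2 .
\]
Set $\tau_j=2\delta V_{jj}$ for $j\in G$, and $\tau_j=0$ otherwise. Condition \eqref{tau} holds, since for $j\in G$
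\[
\frac{|b_j|^2}{4(1+|b_j|^2)}\ge\frac{V_{jj}}{4(3600+V_{jj})}\ge\frac{V_{jj}}{15000}.
\]
Moreover $m=\sum_j\tau_j\ge\delta\kappa=\delta^2M/4$, so $4e^{-m/14}\le\eta$, and $\sum_j\tau_jq_j=2\delta q(G)\ge\delta\|q\|_1$. Proposition \ref{extract} now provides $S$ and $T$ with
\[
|S|=|T|\ge\beta M,\qquad|\perm(W_{S,T})|\ge\eta8^{-M},\qquad q(T)\ge\frac\delta2\|q\|_1 .
\]

Let $T_0$ consist of $l$ elements of $T$ with the largest values of $q_j$. At most $\kappa$ entries of $q$ are nonzero, because each of them contributes one to $\operatorname{tr}V$. Since also $l\le\kappa$,
\begin{equation}\label{weight}
q(T_0)\ge\frac l\kappa\,q(T)\ge\frac{2l}M\|q\|_1 .
\end{equation}
Expand $\perm(W_{S,T})$ along $T_0$ as in \eqref{laplace}. There are at most $2^M$ terms, and in each of them the second factor has modulus at most one by \eqref{upper}. Hence some $S_0$ satisfies $|\perm(W_{S_0,T_0})|\ge\eta16^{-M}\ge17^{-M}$. Using $p\ge0$, \eqref{weight} and \eqref{target}, we conclude that
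\[
|\perm(A_{S_0,T_0})|=\lambda^le^{p(S_0)+q(T_0)}|\perm(W_{S_0,T_0})|\ge17^{-M}\Delta(A)^l. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $c=\min\{\beta/2,\ 17^{-2/\beta},\ 1/M_0\}$. If $cM\le1$, then $k=1$, and
\[
\pi_1(A)=\max_{i,j}|A_{ij}|\ge\|A\|/M\ge\Delta(A)/M.
\]
Otherwise $M>M_0$ and $k\le2cM\le\beta M$. Let $r=\lfloor\beta M/k\rfloor$ and $l=rk$, so that $\beta M/2\le l\le\beta M$. By \eqref{down} and Proposition \ref{linear},
\[
\pi_k(A)\ge\frac{\pi_l(A)}r\ge\frac kM\,17^{-2/\beta}\Delta(A).\qedhere
\]
\end{proof}

\section{Limits on Improving the Estimate}

\subsection{Examples and monotone bounds}\label{examples}

Two examples show that both restrictions in Theorem \ref{main} are needed.

First let $J$ be the all-ones matrix. A rescaling of $J$ has the form $uv^T$ with $\prod_iu_i=\prod_jv_j=1$. Its norm $\|u\|_2\|v\|_2$ is at least $M$ by the arithmetic-geometric mean inequality, so $\Delta(J)=M$. On the other hand
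\[
\pi_k(J)=(k!)^{1/k}\le\frac kM\,\Delta(J).
\]
The factor $k/M$ is therefore sharp up to a constant for every $k$.

Next let $M$ be even, and let $A$ be the direct sum of $M/2$ copies of $\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$. Rescaling preserves the determinant, so $\Delta(A)\ge|\det(A)|^{1/M}=\sqrt2$. A submatrix with nonzero permanent must take equally many rows and columns from each block. It cannot contain a whole block, because a block has permanent zero. Hence $\pi_k(A)=0$ for all $k>M/2$.

\begin{proof}[Proof of Theorem \ref{optimal}]
Let $k=\lceil cM\rceil$, and let $A'$ be a $k\times k$ submatrix of $\tilde A$ that attains $\pi_k(\tilde A)$. By \eqref{phi}, Theorem \ref{main} and Proposition \ref{scaling},
\[
\Phi(\tilde A)\ge c^a\,\Phi(A')\ge c^a\,\pi_k(\tilde A)\ge c^{\,a+2}\Delta(\tilde A)=c^{\,a+2}\Delta(A).\qedhere
\]
\end{proof}

\subsection{A converse to the cut-norm bound}

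\begin{proof}[Proof of Theorem \ref{cut}]
The first inequality is Theorem \ref{main} applied to each rescaling. For the second, \eqref{upper} shows that a $k\times k$ submatrix $A'$ of $\tilde A$ satisfies
\[
|\perm(A')|^{1/k}\le\frac{4\|A'\|_C}k\le\frac{4\|\tilde A\|_C}{cM}.
\]
The third follows from $\|\tilde A\|_C\le M\|\tilde A\|$ and Proposition \ref{scaling}.
\end{proof}

When $\|A\|_{\infty\to1}/M$ is comparable to $\|A\|$, the balancing and rounding steps can be skipped, and the constants become explicit.

\begin{proposition}\label{explicit}
Let $A$ be real and nonzero, and let $\theta=\|A\|_{\infty\to1}/(M\|A\|)$. If $\theta^2M\ge240$, then
\[
\pi_k(A)\ge\frac{\theta^3}{1000}\|A\|\qquad\text{for some }k\ge\frac{\theta^2M}{16}.
\]
\end{proposition}

\begin{proof}
Let $W=A/\|A\|$, and choose sign vectors $x,y$ with $y^TWx=\theta M$. Since $\|b\|_2^2\le M$, Lemma \ref{rook} gives $|\mathcal R(tx)|\le\exp(\theta M\re t+4M|t|^2)$ for $t\in\mathbb C$. Put $m=\theta^2M/8\ge30$. The one-variable polynomial $H(z)=\mathcal R(\theta(z-1)x/8)$ then satisfies $H(1)=1$ and $|H(z)|\le\exp(m(|z|^2-1)/2)$.

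As in \eqref{low}, the terms of degree less than $m/2$ contribute at most $4e^{-m/14}<1/2$ in modulus to $H(1)$. The other terms involve only subpermanents of order $k\ge m/2$, and for these $\binom Mk\le(16e/\theta^2)^k$. Therefore
\[
\frac12\le\sum_{m/2\le k\le M}\binom Mk^2\Big(\frac{\theta\,\pi_k(W)}4\Big)^k\le\sum_{m/2\le k\le M}\Big(\frac{64e^2\,\pi_k(W)}{\theta^3}\Big)^k .
\]
If $\pi_k(W)<\theta^3/1000$ for all these $k$, the last sum would be at most $\sum_{k\ge15}2^{-k}$, a contradiction.
\end{proof}

Suppose for example that $A$ is real, nonzero and optimally scaled, meaning that $\Delta(A)=\|A\|$. Then $\theta>0.56$ by \eqref{groth}. For $M\ge800$ we obtain $\pi_k(A)\ge\Delta(A)/6000$ for some $k\ge M/52$.

\subsection{The variance of the Gaussian estimator}

It remains to consider the factor $3^M$ in Theorem \ref{MY}. Mukerji and Yang suggest that higher moments or large deviation methods might sharpen their bounds. The next statement limits what any convex moment of the relative error can achieve.

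\begin{proposition}\label{variance}
In the setting of Theorem \ref{MY}, let $S_N$ be the mean of $N$ independent copies of $Z$. Let $G_N$ be the mean of $N$ independent copies of $g_1^2\cdots g_M^2$, where the $g_i$ are independent standard real Gaussians. Then for every convex $\varphi:\mathbb R\to[0,\infty)$,
\[
\langle\varphi(S_N)\rangle\ge\langle\varphi(\perm(A)\,G_N)\rangle .
\]
In particular, $\operatorname{Var}(S_N)\ge(3^M-1)\perm(A)^2/N$. Equality holds when $A$ and $D$ are identity matrices.
\end{proposition}

\begin{proof}
If some $D_{ii}$ is zero, then $Z=0$ and $\perm(A)=0$. Otherwise the variables $g_i=X_i/\sqrt{D_{ii}}$, $i\le M$, are independent standard Gaussians. The remaining coordinates of the field are linear functions of $g$ plus a Gaussian vector independent of $g$. Hence $\langle Z\mid g\rangle=g_1\cdots g_Mf(g)$ for a polynomial $f$ of degree at most $M$.

Averaging over the signs of the $g_i$ keeps only those monomials of $f$ that are odd in every variable, and the only candidate is $g_1\cdots g_M$. Its coefficient is fixed by $\langle Z\rangle=\perm(A)$, so
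\[
\big\langle Z\ \big|\ |g_1|,\ldots,|g_M|\big\rangle=\perm(A)\,g_1^2\cdots g_M^2 .
\]
Condition each of the $N$ samples in this way and apply Jensen's inequality. The variance bound follows from $\langle g_i^4\rangle=3$. For identity matrices, $X_{M+i}=X_i$ and $Z=g_1^2\cdots g_M^2$.
\end{proof}

\section{Discussion}

We have shown that the value of the determinant program of \cite{MY} measures, up to an absolute constant and after optimal rescaling, the largest subpermanents of order $\lceil cM\rceil$ of any matrix. Theorem \ref{optimal} concerns error guarantees that bound the permanent itself and behave monotonically on submatrices. It is not a lower bound on running time, and it does not exclude estimates that exploit cancellation peculiar to the full permanent.

Two questions remain open. The first is the range of $k$ in Theorem \ref{main}. Our examples rule out $k>M/2$, and we do not know whether the theorem holds for $k\le\alpha M$ for every $\alpha<1/2$, with a constant depending on $\alpha$. The second is whether the rows and columns of every $A$ can be partitioned into square blocks whose permanents have a product of modulus at least $e^{-O(M)}\Delta(A)^M$. Our proof produces one block of proportional size, but it gives no control over the complementary submatrix.

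\end{document}
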